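# Classifier-Free Guidance Schedule Optimization without an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Xu and Bu learn a classifier-free guidance schedule by minimizing an information-theoretic objective along sampler trajectories. After $M$ trials, their theorem bounds the gradient norm only up to a nonvanishing floor, and it excludes active constraints and sampling noise. We remove the floor and pass from stationarity to global optimality, with no explicit dependence on the number of sampler steps or the dimension. The main observation is that the omitted part of the gradient is controlled by the Gram matrix of the score differences, which a forward run already provides. Under their hypotheses, this gives constrained stationarity at rate $O(M^{-1/4})$ without backpropagation through the sampler, and global optimality at rate $O((\log M)^{-1/2})$ using only convex programs. The global rate is optimal, even with exact gradients. For exact scores of any bounded data distribution, the global error improves to $O(M^{-\frac14\log\log M})$, and it is $O(N^{-1/2})$ when only $N$ sampled trajectories are available.

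## 1 Introduction

Classifier-free guidance (CFG) trades coverage of the data for consistency with a condition (Ho & Salimans, 2022). The guided sampler does not produce the tilted law that its score suggests (Bradley & Nakkiran, 2024; Chidambaram et al., 2024), and its output depends on the noise levels at which guidance is applied (Kynkäänniemi et al., 2024).

Several recent methods therefore design or learn a schedule. Jiang & Ma (2026) start from a path-integral formula for the guided law. Nevo & Hazan (2026) solve a quadratic problem at each step. Pokle et al. (2026) train weights adversarially, and Barthakur et al. (2026) use end-to-end stochastic gradients. Metzer et al. (2026) describe the ideal trade-off frontier and measure how far CFG falls from it.

The closest work is that of Chen, Xu & Bu (2026), abbreviated CXB below. They express the divergence from a clean tilted reference as a trajectory integral and minimize it by a trust-region method. Their update holds trajectories fixed, and the resulting bias remains in their main guarantee, Theorem C, however many trials are made. Exact gradients would remove the bias but would still give only stationarity. We know of no published global guarantee for this objective. This raises the question:

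> ***How many runs of the guided sampler are needed to find the best schedule?***

Our contributions are as follows.

- **No floor.** Under the hypotheses of Theorem C, forward runs alone reach stationarity at rate $O(M^{-1/4})$, with active constraints allowed (Theorem 1).
- **The optimal global rate.** Under the same hypotheses, the minimax optimality gap is $\Theta((\log M)^{-1/2})$ (Theorem 2).
- **Faster rates for exact scores.** For bounded data, the gap decays faster than every power of $M$, and at rate $N^{-1/2}$ under sampling noise (Theorem 3).

## 2 Preliminaries

### 2.1 Guided Sampler and Trajectory Objective

Let $p_0$ be a data-label law on $\mathbb R^D\times\mathcal Y$, and let $\sigma_0>\dots>\sigma_K$ be noise levels. We number steps in the order of execution, which reverses the indices of CXB. Step $k$ uses fields $s_k^{\rm un}$ and $s_k^{\rm con}$. They are *exact* if they are the unconditional and conditional scores of the data plus $\mathcal N(0,\sigma_k^2I)$ noise.

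Put $s_k^{\rm diff}=s_k^{\rm con}-s_k^{\rm un}$ and $s_k^w=s_k^{\rm un}+ws_k^{\rm diff}$. Given step weights $a_k>0$, the sampler is

$$X_{k+1}^{\mathbf w}=X_k^{\mathbf w}+a_ks_k^{w_k}(X_k^{\mathbf w},Y),\qquad 0\le k<K. \tag{1}$$

The initial state $X_0$ follows the noised marginal at level $\sigma_0$ and is independent of $Y$. Schedules lie in the box $\mathcal W=[w_-,w_+]^K$, with center $\mathbf c$ and half-width $\delta=(w_+-w_-)/2>0$.

Let $A_k=\nabla\cdot s_k^{\rm diff}+\langle s_k^{\rm diff},s_k^{\rm con}\rangle$ and $R_k=|s_k^{\rm diff}|^2$. For a reference parameter $\lambda$, the objective of Theorem C is

$$F(\mathbf w)=\sum_ka_k\,\mathbb E\,\phi_k(X_k^{\mathbf w},Y;w_k),\qquad \phi_k(\cdot\,;w)=(\lambda-w)A_k+w(1-\lambda)R_k. \tag{2}$$

The fixed-trajectory derivative and the omitted term are

$$G_k(\mathbf w)=a_k\,\mathbb E[(1-\lambda)R_k-A_k](X_k^{\mathbf w},Y),\qquad e=\nabla F-G.$$

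We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathbb E|V|^2)^{1/2}$, $S_k^{\mathbf w}=s_k^{\rm diff}(X_k^{\mathbf w},Y)$ and $\bar e=\sup_{\mathcal W}|e|$.

### 2.2 What Is Known about Finite-Trial Convergence

**Assumption 1 (the hypotheses of Theorem C).** The fields and the $\phi_k$ are $C^1$, differentiation commutes with expectation, and $\nabla F$ is $L$-Lipschitz. For all $\mathbf w\in\mathcal W$,

$$\sup_{x,y}\|\nabla_xs_k^{w_k}(x,y)\|_{\rm op}\le\ell_k,\qquad \|\nabla_x\phi_k(X_k^{\mathbf w},Y;w_k)\|\le\mu_k,\qquad \|S_k^{\mathbf w}\|\le d_k.$$

Put $\bar\ell=\sum a_k\ell_k$, $\bar\mu=\sum a_k\mu_k$ and $\bar d=\sum a_kd_k$. These are Riemann sums, so they need not grow when the grid is refined. Let $\Delta>0$ be an upper bound on $F(\mathbf w^{(0)})-\inf F$.

For exact population evaluations, untruncated proposals and $M\ge11$, Theorem C gives

$$\min_{m<M}|\nabla F(\mathbf w^{(m)})|\le2.2\,\bar e+0.6Lr_{\min}+\frac{h_{\rm cut}}{r_{\min}}+\frac{220\,\Delta}{r_{\min}M}. \tag{3}$$

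Here $r_{\min}$ is the smallest trust radius and $h_{\rm cut}$ is a numerical cutoff.

In this paper, a *trial* at $\mathbf w\in\mathcal W$ returns $F(\mathbf w)$, $G(\mathbf w)$ and the Gram matrix

$$\Gamma_{ij}(\mathbf w)=a_ia_j\,\mathbb E\langle S_i^{\mathbf w},S_j^{\mathbf w}\rangle.$$

CXB already compute its diagonal. The other entries require no further network calls.

### 2.3 Why Removing the Floor Is Difficult

A better analysis of the same algorithm cannot remove the floor.

**Proposition 1.** *There is a two-point data distribution with exact scores, $K=2$ and $\lambda=2$, on which the algorithm of CXB, started at a suitable nonstationary constant schedule, rejects every proposal.*

The proof is in Appendix C. The two standard repairs have costs. Coordinatewise finite differences need $K$ trials per gradient, and backpropagation through (2) needs second derivatives of the score network. Neither gives global optimality.

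## 3 An Analysis of the Trajectory Dependence

### 3.1 Local Dependence

Fix $\kappa\ge1$ and define weights backward from $\Psi_K=0$ by

$$\gamma_k=a_k(\mu_k+\kappa\ell_k\Psi_{k+1}),\qquad \Psi_k=\Psi_{k+1}+\gamma_k,\qquad 1\le k<K.$$

Then $\Psi:=\Psi_1\le e^{\kappa\bar\ell}\bar\mu$. For $\mathbf h\in\mathbb R^K$, put

$$U_k^{\mathbf w}(\mathbf h)=\sum_{j<k}a_jh_jS_j^{\mathbf w},\qquad \rho_{\mathbf w}(\mathbf h)=\sum_{k=1}^{K-1}\gamma_k\|U_k^{\mathbf w}(\mathbf h)\|.$$

The seminorm $\rho_{\mathbf w}$ measures how far a schedule change pushes the frozen trajectory. It can be computed from $\Gamma(\mathbf w)$.

**Lemma 1.** *Let $\Sigma_{ij}(\mathbf w)=\Psi\,\Psi_{\max(i,j)+1}\Gamma_{ij}(\mathbf w)$. Under Assumption 1,*

$$\langle e(\mathbf w),\mathbf h\rangle^2\le\rho_{\mathbf w}(\mathbf h)^2\le\mathbf h^\top\Sigma(\mathbf w)\mathbf h,\qquad \operatorname{tr}\Sigma(\mathbf w)\le B^2:=\sum_ja_j^2d_j^2\,\Psi\,\Psi_{j+1}.$$

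Proposition B of CXB bounds $\bar e^2$ by essentially the same sum, with $\kappa=1$ and $\Psi_{j+1}^2$ in place of $\Psi\Psi_{j+1}$. Their bound places $e$ in a ball. Lemma 1 places it in an observable ellipsoid of bounded trace, so only a few directions can carry a large error.

### 3.2 Global Dependence

The same seminorm controls large changes of schedule. Define

$$\operatorname{dist}(\mathbf v,\mathbf w)=\sum_{k=1}^{K-1}\gamma_k\|X_k^{\mathbf v}-X_k^{\mathbf w}\|.$$

**Lemma 2.** *Let $\kappa=5$. Under Assumption 1, for all $\mathbf v,\mathbf w,\mathbf w^*\in\mathcal W$,*

$$\tfrac45\operatorname{dist}(\mathbf v,\mathbf w)\le\rho_{\mathbf w}(\mathbf v-\mathbf w)\le\tfrac65\operatorname{dist}(\mathbf v,\mathbf w), \tag{4}$$

$$\operatorname{dist}(\mathbf v,\mathbf w^*)\le\tfrac54\rho_{\mathbf w}(\mathbf v-\mathbf w^*)+\tfrac12\operatorname{dist}(\mathbf w,\mathbf w^*), \tag{5}$$

$$|F(\mathbf v)-F(\mathbf w)-\langle G(\mathbf w),\mathbf v-\mathbf w\rangle|\le\tfrac54\rho_{\mathbf w}(\mathbf v-\mathbf w). \tag{6}$$

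Lemmas 1 and 2 are proved in Appendix D. Inequality (6) identifies the right trust region for the fixed-trajectory derivative. Inequality (5) says that approaching $\mathbf w^*$ in the seminorm observed at another schedule still contracts the true trajectory error.

### 3.3 Exact Scores

**Assumption 2.** The data lie in the ball $|z|\le r$, and the scores are exact. The grid is arbitrary, with $\sigma_K>0$ and Euler weights $a_k=\sigma_k(\sigma_k-\sigma_{k+1})$.

Under this assumption, constants $C,c>0$ depend only on $r,\sigma_0,\sigma_K,w_\pm$ and $\lambda$. They do not depend on $K$, $D$, the labels or the data law.

A *seed* is $\omega=(X_0,Y,\zeta)$, with an independent probe $\zeta\sim\mathcal N(0,I)$. Let $f(\mathbf w;\omega)$ be the sum in (2) along one trajectory, with the divergence replaced by the Hutchinson estimate $\zeta^\top(\nabla s_k^{\rm diff})\zeta$. Then $\mathbb Ef=F$. Write $\|\cdot\|_\infty$ for the supremum over $\mathcal W$.

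**Lemma 3.** *For each integer $q\ge2$, there is a linear space $V_q$ of polynomials in $\mathbf w$ of degree $O(q^3)$, depending only on the grid and the box. It satisfies $\log\dim V_q\le3.8\,q/\log q$ once $q$ exceeds an absolute constant. Under Assumption 2,*

$$\mathbb E\inf_{P\in V_q}\|f(\cdot\,;\omega)-P\|_\infty^2\le Ce^{-2q}.$$

The proof is in Appendix G.

## 4 Guidance Schedule Optimization Algorithms

### 4.1 Stationarity without a Floor

We correct $G$ only along the long axes of the ellipsoid in Lemma 1. Let $\Pi$ be the projection onto $\mathcal W$. We measure stationarity by

$$\mathcal G(\mathbf w)=L\big(\mathbf w-\Pi(\mathbf w-\nabla F(\mathbf w)/L)\big),$$

which equals $\nabla F(\mathbf w)$ whenever the gradient step is untruncated.

**Algorithm 1.** Take $\kappa=1$, an integer $1\le n\le M/3$, and $t=\min\{1,\sqrt{\Delta/(LM)}/(30\operatorname{diam}\mathcal W)\}$. Starting from $\mathbf w^{(0)}$, repeat $\lfloor M/(n+2)\rfloor$ times:

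1. Run a trial at $\mathbf w$. Let $\mathbf q_i$ be the leading $\min(n,K)$ orthonormal eigenvectors of $\Sigma(\mathbf w)$.
2. With $\mathbf w'=\mathbf w+t(\mathbf c-\mathbf w)$, compute $\beta_i=[F(\mathbf w'+t\delta\mathbf q_i)-F(\mathbf w')]/(t\delta)$.
3. Put $\mathbf g=G(\mathbf w)+\sum_i(\beta_i-\langle G(\mathbf w),\mathbf q_i\rangle)\mathbf q_i$ and move to $\Pi(\mathbf w-\mathbf g/L)$.

Return the iterate $\hat{\mathbf w}$ from which the shortest step was taken.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses at most $M$ trials, all in $\mathcal W$, and*

$$|\mathcal G(\hat{\mathbf w})|\le3\min\Big\{\bar e,\frac B{\sqrt n}\Big\}+5\sqrt{\frac{nL\Delta}M}.$$

The proof is in Appendix E. The choice $n=1$ recovers (3), optimized over $r_{\min}$, up to constants. For large $M$, the choice $n\asymp B\sqrt{M/(L\Delta)}$ gives $O((B^2L\Delta/M)^{1/4})$.

### 4.2 Global Optimality

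By (6), each trial provides a convex upper bound on $F$ over the whole box:

$$Q_{\mathbf w}(\mathbf v)=F(\mathbf w)+\langle G(\mathbf w),\mathbf v-\mathbf w\rangle+\tfrac54\rho_{\mathbf w}(\mathbf v-\mathbf w).$$

It is enough to make one trial whose trajectory is close to an optimal one.

**Algorithm 2.** Take $\kappa=5$ and $n=\max\{0,\lfloor\log_2(\frac14\log M)\rfloor\}$. Make $\lfloor M/(n+1)\rfloor$ independent passes. Each starts with a trial at $\mathbf w=\mathbf c$ and continues, for $i=1,\dots,n$:

1. Draw independent $\xi_k\sim\mathcal N(0,\bar d/(a_kd_k))$, with $\xi_k=0$ if $d_k=0$.
2. Replace $\mathbf w$ by a minimizer over $\mathbf v\in\mathcal W$ of $\rho_{\mathbf w}(\mathbf c+2^{-i/2}\delta\boldsymbol\xi-\mathbf v)$, and run a trial there.

Minimize $Q_{\mathbf w}(\mathbf v)$ over all tried $\mathbf w$ and all $\mathbf v\in\mathcal W$, and return the minimizing $\mathbf v$ as $\hat{\mathbf w}$.

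Each trial requires at most two second-order cone programs of size polynomial in $K$.

**Theorem 2.** *Let $M\ge2$.*

*(a) Under Assumption 1, Algorithm 2 uses at most $M$ trials, and*

$$\mathbb EF(\hat{\mathbf w})-\min_{\mathcal W}F\le160\,e^{5\bar\ell}\,\frac{\bar\mu\,\bar d\,\delta}{\sqrt{\log M}}.$$

*(b) Fix $\lambda$, $w_\pm$ and $\bar\mu,\bar d>0$. For every randomized algorithm making $M$ trials, even if each also returns $\nabla F$, some model satisfies Assumption 1 with these constants and $\bar\ell=2$, and has*

$$\mathbb EF(\hat{\mathbf w})-\min_{\mathcal W}F\ge\frac1{100}\,\frac{\bar\mu\,\bar d\,\delta}{\sqrt{\log M}}.$$

The proof is in Appendix F. For fixed $\bar\ell\ge2$, the theorem determines the minimax error, uniformly over $K$ and $D$, up to a constant factor.

### 4.3 Faster Rates for Exact Scores

The hard models in Theorem 2 have fields that change abruptly between steps. For exact scores, we can instead interpolate the objective in the space of Lemma 3 and minimize the interpolant. We bound the optimality gap and the first-order gap together:

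$$\operatorname{Err}(\mathbf w)=F(\mathbf w)-\min_{\mathcal W}F+\max_{\mathbf v\in\mathcal W}\langle\nabla F(\mathbf w),\mathbf w-\mathbf v\rangle.$$

**Theorem 3.** *Let Assumption 2 hold.*

*(a) For $M\ge3$, the values of $F$ at $M$ schedules chosen in advance determine $\hat{\mathbf w}\in\mathcal W$ with*

$$\operatorname{Err}(\hat{\mathbf w})\le CM^{-\frac14\log\log M}.$$

*(b) A total of $N$ single-trajectory evaluations $f(\mathbf w;\omega)$, with seeds reused across schedules, determine $\hat{\mathbf w}\in\mathcal W$ with*

$$\mathbb E\operatorname{Err}(\hat{\mathbf w})\le CN^{-1/2}.$$

The constructions and proofs are in Appendix H.

## 5 Conclusion

The bias of the fixed-trajectory derivative is governed by a matrix that the sampler already supplies. Using it removes the floor in (3) and gives global optimality at the best rate that the same hypotheses permit. For exact scores of bounded data, the global error decays faster than the $1/M$ term in (3).

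## References

- Arora, Karger, Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*
- Barthakur, Niepert, Chamon (2026). Learned end-to-end guidance schedules for diffusion models. arXiv:2610.01502.
- Bradley, Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- Chen, Xu, Bu (2026). Information-theoretic classifier-free guidance with adaptive schedule optimization. arXiv:2606.24025.
- Chidambaram, Gatmiry, Chen, Lee, Lu (2024). What does guidance do? arXiv:2409.13074.
- Cohen, DeVore (2016). Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*
- Diehl, Ebrahimi-Fard, Tapia (2020). Time-warping invariants of multidimensional time series. *Acta Appl. Math.*
- Ferrucci, Perrée, Lyons (2026). Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281.
- Fliess (1981). Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France.*
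- Furuya, Kratsios (2024). Polynomial scaling is possible for neural operator approximations of structured families of BSDEs. arXiv:2410.14788.
- Heinrich, Sindambiwe (1999). Monte Carlo complexity of parametric integration. *J. Complexity.*
- Ho, Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Horvath, Su, Su, Wang, Zhang (2026). How fast do signatures learn? arXiv:2607.17865.
- Jiang, Ma (2026). Distribution-guided classifier-free guidance. arXiv:2607.19725.
- Kynkäänniemi et al. (2024). Applying guidance in a limited interval improves sample and distribution quality in diffusion models. *NeurIPS.*
- Ledoux, Talagrand (1991). *Probability in Banach Spaces.* Springer.
- Maheswaranathan et al. (2019). Guided evolutionary strategies. *ICML.*
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS.*
- Metzer, Elad, Cohen-Or, Giryes (2026). Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906.
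- Nevo, Hazan (2026). PathGuide. arXiv:2608.29107.
- Peng, Tang, Jia (2026). Lower bounds for smooth nonconvex zeroth-order optimization. arXiv:2610.27550.
- Pokle et al. (2026). Adversarial learning of classifier-free guidance schedules. arXiv:2608.14038.
- Schulman et al. (2015). Trust region policy optimization. *ICML.*

## Appendix A: Limitations

All results concern the finite-grid objective of Theorem C, and we report no experiments.

Theorems 1 and 2 use population evaluations, as Theorem C does, and their algorithms need the constants of Assumption 1. We do not claim that the exponent $1/4$ in Theorem 1 is optimal. With exact gradients, ordinary projected descent reaches stationarity at rate $M^{-1/2}$. The lower bound in Theorem 2 uses fields that are not exact scores.

In Theorem 3, the constants grow very rapidly with $r/\sigma_K$. That theorem counts sampler runs and does not bound the cost of choosing the nodes or minimizing the interpolant.

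## Appendix B: Additional Related Work

Correcting a biased gradient by function probes appears in Maheswaranathan et al. (2019). Derivative-free optimization under a low-trace Hessian assumption is studied by Malladi et al. (2023) and Peng et al. (2026). Lemma 1 needs no such assumption, because its trace bound comes from the sampler.

The bound $Q_{\mathbf w}$ is analogous to the surrogate of Schulman et al. (2015). The weights $\gamma_k$ are a discrete form of Bielecki's weighted norm for Picard iteration. The Gaussian shift in Appendix F is the argument behind the dual Sudakov inequality (Ledoux & Talagrand, 1991). Guessing a coarse solution and then solving a convex program recalls Arora et al. (1999).

Lemma 3 combines Chen–Fliess expansions (Fliess, 1981), iterated sums (Diehl et al., 2020) and polynomial approximation of holomorphic maps (Cohen & DeVore, 2016). Ferrucci et al. (2026) study blockwise signatures, and Horvath et al. (2026) prove rates for signature regression. Furuya & Kratsios (2024) note a rate of the same form for the factorial tail of a signature. The ingredient specific to diffusion models is the dimension-free holomorphic extension in Appendix G.1. The multilevel estimator is that of Heinrich & Sindambiwe (1999).

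## Appendix C: Proof of Proposition 1

Let $Y=\pm1$ be uniform and let the data point be $rY$. Take noise levels $(1,\frac12,\frac13)$, Euler weights $(a_0,a_1)=(\frac12,\frac1{12})$, the box $[1,5]^2$, and trust radii at most $1$. With $u=1/\sigma$, the scores are

$$s^{\rm con}=u^2(ry-x),\qquad s^{\rm un}=u^2\big(r\tanh(ru^2x)-x\big).$$

Expand in $r$. The derivatives involved have polynomial growth in the initial Gaussian noise, so the remainders below are uniform on the box, together with their $\mathbf w$-derivatives. With $W_0=0$ and $W_1=w_0$,

$$\mathbb E[YX_k]=rW_k/u_k+O(r^2),\qquad \mathbb EX_k^2=u_k^{-2}+O(r).$$

Hence $\mathbb EA_k=r^2u_k^3(u_k-W_k)+O(r^3)$ and $\mathbb ER_k=r^2u_k^4+O(r^3)$. For $\lambda=2$, this gives

$$r^{-2}F=\tfrac{11}3-\tfrac73w_0+\tfrac23w_1(w_0-4)+O(r),\qquad r^{-2}G=\big(-1,\tfrac23(w_0-4)\big)+O(r).$$

At $(4,4)$ we have $r^{-2}\nabla F=(\frac13,0)+O(r)$. A proposal of radius $t\le1$ moves by $t((1,0)+O(r))$ and changes $F$ by $r^2t(\frac13+O(r))$. For small $r$ this change is positive for every such $t$, so no proposal is accepted. ∎

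## Appendix D: Proofs of Lemmas 1 and 2

For nonnegative numbers $z_k$ with $z_0=0$, exchanging sums gives

$$\sum_k\gamma_k\sum_{j<k}a_j\ell_jz_j=\sum_ja_j\ell_j\Psi_{j+1}z_j=\frac1\kappa\sum_j(\gamma_j-a_j\mu_j)z_j. \tag{7}$$

**Proof of Lemma 1.** Let $\dot X_k$ be the derivative of $X_k^{\mathbf w}$ in direction $\mathbf h$. From (1),

$$\dot X_k=U_k^{\mathbf w}(\mathbf h)+\sum_{j<k}a_j\nabla s_j^{w_j}(X_j^{\mathbf w},Y)\dot X_j.$$

Take norms, sum with weights $\gamma_k$, and apply (7) with $z_k=\|\dot X_k\|$. Since $\kappa\ge1$,

$$\sum_ka_k\mu_k\|\dot X_k\|\le\rho_{\mathbf w}(\mathbf h). \tag{8}$$

The chain rule gives $\langle e(\mathbf w),\mathbf h\rangle=\sum_ka_k\mathbb E\langle\nabla\phi_k,\dot X_k\rangle$, so (8) proves the first inequality. By Cauchy–Schwarz,

$$\rho_{\mathbf w}(\mathbf h)^2\le\Psi\sum_k\gamma_k\|U_k^{\mathbf w}(\mathbf h)\|^2=\mathbf h^\top\Sigma(\mathbf w)\mathbf h.$$

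The trace bound follows from $\Gamma_{jj}\le a_j^2d_j^2$. ∎

**Proof of Lemma 2.** Subtracting two copies of (1) gives

$$X_k^{\mathbf v}-X_k^{\mathbf w}=U_k^{\mathbf w}(\mathbf v-\mathbf w)+\sum_{j<k}a_j\big[s_j^{v_j}(X_j^{\mathbf v},Y)-s_j^{v_j}(X_j^{\mathbf w},Y)\big].$$

By (7), the $\gamma$-weighted sum of the norms of the last term is at most $\frac15\operatorname{dist}(\mathbf v,\mathbf w)$. This proves (4).

The field $2\delta s_j^{\rm diff}=s_j^{w_+}-s_j^{w_-}$ is $2\ell_j$-Lipschitz. Thus, whenever $\max_j|h_j|\le2\delta$, (7) also gives

$$|\rho_{\mathbf v}(\mathbf h)-\rho_{\mathbf w}(\mathbf h)|\le\tfrac25\operatorname{dist}(\mathbf v,\mathbf w). \tag{9}$$

Apply (4) with base point $\mathbf w^*$, and change the base point to $\mathbf w$ by (9). This proves (5).

For (6), put $\mathbf h=\mathbf v-\mathbf w$ and $\mathbf w^\theta=\mathbf w+\theta\mathbf h$. Since $\phi_k$ is affine in its weight,

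$$F(\mathbf v)-F(\mathbf w)-\langle G(\mathbf w),\mathbf h\rangle=\int_0^1\sum_ka_k\,\mathbb E\big\langle\nabla\phi_k(X_k^{\mathbf w^\theta},Y;v_k),\partial_\theta X_k^{\mathbf w^\theta}\big\rangle\,d\theta.$$

The state $X_k$ does not depend on the $k$th weight, so the gradient here has norm at most $\mu_k$. By (8), (9) and (4), the integrand is bounded in absolute value by

$$\rho_{\mathbf w^\theta}(\mathbf h)\le(1+\theta/2)\rho_{\mathbf w}(\mathbf h).$$

Integrating gives (6). ∎

## Appendix E: Proof of Theorem 1

Each probe is a convex combination of $\mathbf w$ with $\mathbf c$ or $\mathbf c+\delta\mathbf q_i$. It therefore lies in $\mathcal W$, within $t\operatorname{diam}\mathcal W$ of $\mathbf w$. The mean value theorem gives

$$|\beta_i-\langle\nabla F(\mathbf w),\mathbf q_i\rangle|\le\tfrac1{30}\sqrt{L\Delta/M}.$$

On the orthogonal complement of the $\mathbf q_i$, the eigenvalues of $\Sigma$ are at most $B^2/n$. By Lemma 1, the component of $e$ there has norm at most $\min\{\bar e,B/\sqrt n\}$. Hence

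$$|\mathbf g-\nabla F(\mathbf w)|\le\varepsilon:=\min\{\bar e,B/\sqrt n\}+\tfrac1{30}\sqrt{nL\Delta/M}.$$

Let $\mathbf w^+$ be the next iterate and $\mathbf p=L(\mathbf w-\mathbf w^+)$. The projection inequality gives $\langle\mathbf g,\mathbf p\rangle\ge|\mathbf p|^2$. By smoothness,

$$F(\mathbf w^+)-F(\mathbf w)\le-\frac{|\mathbf p|^2}{2L}+\frac{\varepsilon|\mathbf p|}L\le-\frac{|\mathbf p|^2}{4L}+\frac{\varepsilon^2}L.$$

There are at least $M/(6n)$ iterations. Summing over them shows that the smallest $|\mathbf p|$ is at most $2\sqrt{6nL\Delta/M}+2\varepsilon$. Since $\Pi$ is nonexpansive, $|\mathcal G(\mathbf w)|\le|\mathbf p|+\varepsilon$. Finally, $2\sqrt6+0.1<5$. ∎

## Appendix F: Proof of Theorem 2

### F.1 Upper Bound

Let $\mathbf w^*$ minimize $F$, and put $H=\Psi\bar d$. For every tried $\mathbf w$, (6) and (4) give

$$F(\hat{\mathbf w})-F(\mathbf w^*)\le Q_{\mathbf w}(\mathbf w^*)-F(\mathbf w^*)\le\tfrac52\rho_{\mathbf w}(\mathbf w^*-\mathbf w)\le3\operatorname{dist}(\mathbf w,\mathbf w^*). \tag{10}$$

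Since $\rho_{\mathbf c}(\mathbf w^*-\mathbf c)\le H\delta$, the error never exceeds $\frac52H\delta$. This settles the cases $H=0$ and $M<e^4$. In the remaining case, ignore coordinates with $d_k=0$, since they do not enter $\rho$.

**One round.** Condition on the past, and let $\eta_i=2^{-i/2}\delta$. The $\xi_j$ are independent and centered, so

$$\mathbb E_\xi\|U_k^{\mathbf w}(\boldsymbol\xi)\|^2\le\sum_ja_j^2d_j^2\,\frac{\bar d}{a_jd_j}=\bar d^{\,2}.$$

By Markov's inequality, the symmetric set $\mathcal S=\{\rho_{\mathbf w}\le2H\}$ has probability at least $1/2$.

Let $\mathbf b=(\mathbf w^*-\mathbf c)/\eta_i$ and $[\mathbf x,\mathbf y]=\sum_kx_ky_ka_kd_k/\bar d$. Then $[\mathbf b,\mathbf b]\le2^i$. Shifting the Gaussian density and using symmetry,

$$\mathbb P(\boldsymbol\xi-\mathbf b\in\mathcal S)=e^{-[\mathbf b,\mathbf b]/2}\,\mathbb E\big(\mathbf 1_{\mathcal S}(\boldsymbol\xi)\cosh[\mathbf b,\boldsymbol\xi]\big)\ge\tfrac12e^{-2^{i-1}}.$$

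On this event, $\rho_{\mathbf w}(\mathbf c+\eta_i\boldsymbol\xi-\mathbf w^*)\le2\eta_iH$. By minimality and the triangle inequality, the new schedule $\mathbf v$ satisfies $\rho_{\mathbf w}(\mathbf v-\mathbf w^*)\le4\eta_iH$. Then (5) gives

$$\operatorname{dist}(\mathbf v,\mathbf w^*)\le5\eta_iH+\tfrac12\operatorname{dist}(\mathbf w,\mathbf w^*).$$

**One pass.** The initial distance is at most $\frac54\eta_0H$. If the event above occurs in every round, induction bounds the distance after round $i$ by $18\eta_iH$, because $5+9\sqrt2<18$. Since $2^n>\frac18\log M$, (10) then bounds the error by $153H\delta/\sqrt{\log M}$.

**All passes.** A pass succeeds with probability at least $2^{-n}e^{-2^n}\ge M^{-1/2}$. There are at least $M^{3/4}/2$ passes, so all fail with probability at most $e^{-M^{1/4}/2}$. Failure contributes at most

$$\tfrac52H\delta\,e^{-M^{1/4}/2}\le4H\delta/\sqrt{\log M}$$

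to the expected error. Now use $H\le e^{5\bar\ell}\bar\mu\bar d$. ∎

### F.2 Lower Bound

Let $n=\lceil8\log(2M+2)\rceil\le26\log M$, $D=n+1$ and $K=n+2$. Write $\mathbf e_k$ for the coordinate vectors. Let $w^\circ$ be an endpoint of $[w_-,w_+]$ farthest from $\lambda$, and set

$$\beta=\frac{\bar\mu}{|\lambda-w^\circ|},\qquad a=\frac{\bar d}{2\beta},\qquad \varrho=\frac{\bar d\,\delta}{4\sqrt n},\qquad x(\mathbf w)=\frac{\bar d}{2n}\sum_{k=1}^n(w_k-\lambda)\mathbf e_k.$$

For a hidden vertex $\boldsymbol\alpha\in\{w_-,w_+\}^n$, define

$$g(x)=-\frac{\bar\mu\varrho}{2a(\lambda-w^\circ)}\Big(1-\frac{|x-x(\boldsymbol\alpha)|^2}{\varrho^2}\Big)_+^3.$$

This function is $C^2$ and $(\beta/a)$-Lipschitz. Consider the following model.

| Step | $a_k$ | $s_k^{\rm un}(x)$ | $s_k^{\rm diff}(x)$ |
|---|---|---|---|
| $k=0$ | $1$ | $-x$ | $0$ |
| $1\le k\le n$ | $\bar d/(2n)$ | $-\lambda\mathbf e_k$ | $\mathbf e_k$ |
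| $k=n+1$ | $a$ | $(g(x)/\beta-\lambda\beta)\mathbf e_{n+1}$ | $\beta\mathbf e_{n+1}$ |

Here $X_1=0$ and $X_{n+1}=x(\mathbf w)$. Each $\phi_k$ with $k\le n$ is constant, while $\phi_{n+1}=(\lambda-w)g+\lambda(1-\lambda)\beta^2$. Assumption 1 therefore holds with the required constants, and

$$F(\mathbf w)=\text{const}+a(\lambda-w_{n+1})\,g(x(\mathbf w)).$$

Say that $\mathbf w$ *hits* if $|x(\mathbf w)-x(\boldsymbol\alpha)|\le\varrho$. A schedule that misses has optimality gap at least $\bar\mu\varrho/2$. A trial there returns the same $F,G,\Gamma$ and $\nabla F$ as the model with $g=0$.

Choose $\boldsymbol\alpha$ uniformly. A hit requires $|w_k-\alpha_k|\ge\delta$ for at most $n/4$ indices. For fixed $\mathbf w$, these events are independent and each has probability at least $1/2$. Hoeffding's inequality bounds the probability of a hit by $e^{-n/8}$.

Fix the algorithm's randomness and run it on the model with $g=0$. With probability at least $1/2$ over $\boldsymbol\alpha$, its $M$ trials and its output all miss. In that case its run on the true model is identical. The average error is thus at least

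$$\frac{\bar\mu\varrho}4=\frac{\bar\mu\bar d\delta}{16\sqrt n}\ge\frac{\bar\mu\bar d\delta}{100\sqrt{\log M}},$$

and some $\boldsymbol\alpha$ attains this bound. ∎

## Appendix G: Proof of Lemma 3

Put $u_k=1/\sigma_k$, $\tau_k=u_{k+1}-u_k$ and $Z_k=u_kX_k$. For $\nu\in\{p_0,p_0(\cdot\mid Y)\}$, the posterior law of the data point is proportional to $e^{E(z)}\nu(dz)$, where

$$E(z)=u\langle Z,z\rangle-u^2|z|^2/2.$$

Let $m^{\rm un},m^{\rm con}$ be the posterior means, and $v^{\rm un},v^{\rm con}$ the posterior variances of $\langle\zeta,z\rangle$. Write $m^{\rm diff}=m^{\rm con}-m^{\rm un}$ and $m^w=m^{\rm un}+wm^{\rm diff}$. Tweedie's formulas $s=u^2(m-x)$ and $\nabla s=u^4\operatorname{Cov}-u^2I$ give

$$Z_{k+1}=Z_k+\tau_km^{w_k}(Z_k,u_k),\qquad f=\sum_k\frac{\tau_k}{u_k+\tau_k}\,g^{w_k}(Z_k,u_k), \tag{11}$$

where

$$g^w=u^2\Big[(\lambda-w)\big(v^{\rm con}-v^{\rm un}+\langle m^{\rm diff},m^{\rm con}-Z/u\rangle\big)+w(1-\lambda)\langle m^{\rm diff},m^{\rm diff}\rangle\Big].$$

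Inner products are extended bilinearly to complex arguments. Real posterior means have norm at most $r$. Hence all admissible trajectories, on any grid, lie in a real ball $\mathcal K$ of radius $C$ about $Z_0$.

### G.1 A Dimension-Free Holomorphic Extension

Let $H(z)=1+|\langle Z_0,z\rangle|+|\langle\zeta,z\rangle|$. On $\mathcal K\times[u_0,u_K]$ we have $|E|\le C_1H$. Define

$$\Lambda=\max_\nu\log\int e^{(C_1+1)H}\,d\nu\ \ge1.$$

For fixed $|z|\le r$, the variable $H(z)$ is independent of $Y$ and sub-Gaussian with dimension-free constants. By Jensen's inequality, $\mathbb Ee^{p\Lambda}\le2e^{Cp^2}$ for $p\ge1$. Therefore

$$\mathbb P(\Lambda>t)\le Ce^{-ct^2}. \tag{12}$$

Let $\tilde\nu$ be the posterior at a point of $\mathcal K\times[u_0,u_K]$. Since $1/\int e^{-C_1H}d\nu\le\int e^{C_1H}d\nu$, we have $\int e^Hd\tilde\nu\le e^{2\Lambda}$. Jensen's inequality then gives $\int e^{H/\Lambda}d\tilde\nu\le e^2$.

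Let $\Omega$ consist of the complex pairs with $Z$ within $c_0$ of $\mathcal K$ and $u$ within $c_0/\Lambda$ of $[u_0,u_K]$. Moving to such a pair from its nearest point in $\mathcal K\times[u_0,u_K]$ changes $E$ by a function $E_1$ with $|E_1|\le Cc_0(1+H/\Lambda)$. For a small constant $c_0\le u_0/2$, it follows that

$$\int|e^{E_1}-1|\,d\tilde\nu\le\tfrac12,\qquad \int H^2|e^{E_1}|\,d\tilde\nu\le C\Lambda^2.$$

The posterior normalizers are entire, and the first bound shows that they do not vanish on $\Omega$. Thus $m^w$ and $g^w$ are holomorphic there. For complex $w$ within distance $1$ of $[w_-,w_+]$,

$$|m^w|\le C,\qquad |g^w|\le C\Lambda^2\qquad\text{on }\Omega. \tag{13}$$

For the term $\langle m^{\rm diff},Z\rangle$, we used $|\langle Z,z\rangle|\le CH(z)$.

In particular, $\|f\|_\infty\le C\Lambda^2$. By (12), the choice $P=0$ suffices on the event $\Lambda>q^{0.51}$, and also for $q$ below any fixed constant. From now on, assume that $q$ is large and $\Lambda\le q^{0.51}$.

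### G.2 Expansion on Short Blocks

Let $n=\lceil q^{0.96}\rceil$. Greedily divide the steps into at most $2n$ consecutive blocks $b$, each of which is a single step or has length $|b|:=\sum_{k\in b}\tau_k\le(u_K-u_0)/n$. Put $\bar w_b=\sum_{k\in b}\tau_kw_k/|b|$.

Consider a block with several steps, and start it at a complex $Z$ within $c_0/2$ of $\mathcal K$. Replace every $\tau_k$ by $s\tau_k$, both in (11) and in the update of $u$. By (13), the run stays in $\Omega$ for complex $s$ with

$$|s|\le s_b:=\frac c{\Lambda|b|},\qquad\text{and}\qquad s_b\ge c'q^{0.45}.$$

Write the total increment of the pair $(Z,\Lambda^{-2}\cdot\text{cost})$ as $\sum_{j\ge1}s^j\Phi_{b,j}(Z,\mathbf w)$. Its norm is at most $C|b|s_b$, so Cauchy's estimate gives

$$|\Phi_{b,j}|\le C|b|\,s_b^{1-j}. \tag{14}$$

The first coefficient depends on $\mathbf w$ only through $\bar w_b$, and does so affinely. We write it as $\Phi_{b,1}(Z,\bar w_b)$. For a single-step block, let $\Phi_{b,1}$ be the exact increment and set the other coefficients to zero.

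We next identify how $\Phi_{b,j}$ depends on $\mathbf w$. On the state $x=(Z,u,\text{cost})$, a step has the form $x\mapsto x+\Theta(x,s\tau_k,s\tau_kw_k)$. Here $\Theta$ is holomorphic, independent of $k$, and satisfies $\Theta(x,0,0)=0$. Expand each step in its last two arguments and compose. This shows that $\Phi_{b,j}$ is a linear combination, with coefficients holomorphic in $Z$, of the *iterated sums of order $j$*:

$$\sum_{\substack{k_1<\dots<k_p\\ k_l\in b}}\ \prod_{l=1}^p\tau_{k_l}^{j_l}w_{k_l}^{i_l},\qquad j_l\ge1,\quad 0\le i_l\le j_l,\quad \sum_lj_l=j.$$

There are at most $4^j$ of these, since $j$ has $2^{j-1}$ compositions and $\prod_l(j_l+1)\le2^j$.

### G.3 Composition and Truncation

Introduce complex variables $y=(y_b)$ and $t$. Starting from $Z_0$, traverse the blocks with increments

$$\Phi_{b,1}(Z,y_b)+\sum_{j\ge2}t^{j-1}\Phi_{b,j}(Z,\mathbf w). \tag{15}$$

Let $\tilde f(y,t;\mathbf w)$ be the resulting cost. Then $f(\mathbf w)=\tilde f(\bar w,1;\mathbf w)$.

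Suppose $|t|\le q^{0.44}$ and each $y_b$ is within $\eta$ of $[w_-,w_+]$. By (14), the sum in (15) has norm at most $C|b|q^{-0.01}$. Compare with the real recursion in which $t=0$ and each $y_b$ is replaced by its nearest point in $[w_-,w_+]$. That recursion stays in $\mathcal K$.

By (13) and Cauchy's estimate, $m^w$ is $C$-Lipschitz in $Z$ within $c_0/2$ of $\mathcal K$. Induction and the discrete Grönwall inequality therefore keep the two recursions within $C(\eta+q^{-0.01})$ of each other. For a small constant $\eta$ and large $q$, this is less than $c_0/2$. Thus $\tilde f$ is holomorphic and bounded by $C\Lambda^2$ on this domain.

Expand in products $T_\alpha(y)$ of Chebyshev polynomials for $[w_-,w_+]$ and in powers of $t$. Cauchy's estimate on a fixed Bernstein ellipse in each $y_b$ gives

$$\tilde f=\sum_{\alpha,j}c_{\alpha,j}(\mathbf w)T_\alpha(y)t^j,\qquad |c_{\alpha,j}|\le C\Lambda^24^ne^{-c\sum_b\alpha_b}q^{-0.44j}.$$

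Keep the terms with every $\alpha_b\le q^2$ and $j\le J:=\lceil2.3q/\log q\rceil$. At $(y,t)=(\bar w,1)$, the discarded terms sum to at most

$$\Lambda^2C^n\big(e^{-cq^2}+e^{-1.012q}\big)\le e^{-q}.$$

Give an iterated sum of order $j\ge2$ the weight $j-1$, which is the power of $t$ accompanying it in (15). By the chain rule, $c_{\alpha,j}$ is a linear combination of products of iterated sums of total weight $j$. Evaluating the generating function of these products at $1/5$ shows that the number with weight at most $J$ is at most

$$5^J\prod_{j\ge2}(1-5^{1-j})^{-2n4^j}\le5^Je^{40n}.$$

Let $V_q$ be spanned by these products multiplied by the retained $T_\alpha(\bar w)$. Its degree is at most $2nq^2+2J=O(q^3)$, and

$$\log\dim V_q\le2n\log(q^2+1)+40n+J\log5=(2.3\log5+o(1))\frac q{\log q}.$$

Since $2.3\log5<3.8$, the lemma follows. ∎

## Appendix H: Proof of Theorem 3

**Interpolation.** In a $p$-dimensional space of continuous functions on $\mathcal W$, choose $p$ nodes maximizing the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange basis is bounded by $1$. Interpolation at these nodes therefore has operator norm at most $p$.

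Let $I_q$ be this operator for $V_q$, and put $I_1=0$. Lemma 3 gives

$$\big(\mathbb E\|f-I_qf\|_\infty^2\big)^{1/2}\le C(1+\dim V_q)e^{-q}. \tag{16}$$

Define the norm

$$\|P\|_*=\|P\|_\infty+\sup_{\mathbf v,\mathbf w\in\mathcal W}|\langle\nabla P(\mathbf w),\mathbf v-\mathbf w\rangle|.$$

If $\hat{\mathbf w}$ minimizes a polynomial $\hat F$ on $\mathcal W$, its optimality and its first-order condition imply

$$\operatorname{Err}(\hat{\mathbf w})\le2\|F-\hat F\|_*. \tag{17}$$

Markov's polynomial inequality states that $\max|P'|\le2(\deg P)^2\max|P|$ on $[0,1]$. Applied to segments in $\mathcal W$, it gives $\|P\|_*\le Cq^6\|P\|_\infty$ on $V_q+V_{q-1}$, where $V_1=\{0\}$.

Put $P_q=I_qf-I_{q-1}f$. By (16) and $\dim V_q=e^{o(q)}$, we have $\|\mathbb EP_q\|_*\le Ce^{-0.99q}$. The series $\sum_{q\ge2}\mathbb EP_q$ therefore converges in $C^1$, and by (16) its sum is $F$. Hence

$$\|F-I_qF\|_*\le Ce^{-0.99q}. \tag{18}$$

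**Part (a).** For large $M$, take $q=\lfloor0.26\log M\log\log M\rfloor$. Since $3.8\cdot0.26<1$, we have $\dim V_q\le M$. Minimize $\hat F=I_qF$ and apply (17) and (18), noting that $0.99\cdot0.26>1/4$. Bounded $M$ is covered by enlarging $C$, because $\|F\|_*\le C$.

**Part (b).** For $2\le q\le\lceil\log N\rceil+2$, average $P_q$ over $N_q=\lceil Ne^{-q}\rceil$ independent seeds to obtain $\bar P_q$. Let $\hat F=\sum_q\bar P_q$.

Expand $\bar P_q-\mathbb EP_q$ in a Lagrange basis of $V_q+V_{q-1}$ bounded by $1$, and bound the variance at each node. This gives

$$\mathbb E\|\bar P_q-\mathbb EP_q\|_*\le Cq^6\dim(V_q+V_{q-1})\Big(\frac{\mathbb E\|P_q\|_\infty^2}{N_q}\Big)^{1/2}\le Ce^{-0.49q}N^{-1/2}.$$

These errors sum to at most $CN^{-1/2}$. By (18), the omitted levels contribute at most $CN^{-0.99}$. The number of single-trajectory evaluations is at most

$$\sum_qN_q(\dim V_q+\dim V_{q-1})=O(N),$$

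with an absolute implied constant. Rescaling $N$ and applying (17) completes the proof. ∎
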